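# When Safety Implies Reach-avoid for Input-constrained Multi-input Multi-output Systems with Mixed Relative Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract.** With unbounded inputs, backstepping reduces reach-avoid control to a problem for a single integrator in the output space. We ask when safety and reachability can still be treated separately under input bounds. Consider integrator chains $y_i^{(r_i)}=v_i$, with $v$ in a compact convex set containing the origin in its interior, and suppose that at least two of the $r_i$ exceed one. We prove that two statements are equivalent. The first is that, in every bounded connected open safe set, each state that can be kept safe with positive clearance can be steered safely to every open target. The second is that the input set is invariant under $\operatorname{diag}(\lambda^{r_1},\dots,\lambda^{r_m})$ for $0<\lambda\le1$. When invariance fails, we construct robust traps: safe periodic motions from which the target cannot be reached. We also give a horizon bound independent of the obstacles under strict invariance, the exact extra actuation needed when three outputs share a degree above one, and local versions for fully feedback linearizable nonlinear systems. The results concern the existence of admissible inputs, not of continuous feedback.

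## I. Introduction

A reach-avoid controller must keep a system safe and also bring it to a target. Designs based on control barrier functions enforce safety and pursue the target by a separate mechanism [1]. Because the two requirements may conflict, Xue [2] combines them in one guidance-barrier certificate. Ding, Yuan and Deka [3] construct such certificates for multi-input multi-output (MIMO) systems with mixed relative degrees. They solve a single-integrator problem in the output space and lift the solution by backstepping, with no bound on the inputs. Ding, Bhave and Deka [4] add input bounds and obtain an inner approximation of the reach-avoid set.

These methods give sufficient conditions. They do not say whether a conflict between safety and reachability comes from the certificate or from the plant. A system at rest can follow any output path slowly, so the issue is whether a state that can avoid collision forever can also be stopped. The same issue separates inevitable collision states [5] from their braking counterparts [6], and it limits backup controllers that end at rest [7].

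For linear systems with convex constraints, convex combinations of trajectories steer interior points of the viability kernel to an equilibrium [8]. Among nonconvex obstacles, the natural tool is to slow down along a given path, as in Hollerbach's time scaling [9]. Work on path timing has shown that the admissible speeds may have gaps, called islands [10], and that special care is needed at points where an actuator bound does not involve the path acceleration [11]. We use all of these ideas. An island alone does not prevent braking, since the system may slow down elsewhere.

Mixed relative degrees change the picture. Running a path at a fraction $\lambda$ of its speed multiplies the $i$th input by $\lambda^{r_i}$. This changes the direction of the input vector, so a slower motion can violate a constraint that the faster one meets. Our contributions are as follows.

- For integrator chains in which at least two degrees exceed one, safety with clearance implies reach-avoid for all safe sets **if and only if** the input set is invariant under this scaling (Corollary 1). Necessity is the main result. Any failure of invariance, however slight, produces a trap that survives small changes of the initial state and of the input bounds (Theorem 2).
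- Under strict invariance, which covers equal degrees and independent channel bounds, no clearance is needed. Moreover, staying safe for a time $O(\log(1/\varepsilon))$ implies reach-avoid with $1+\varepsilon$ times the actuation. The constant depends on the safe set only through its diameter (Theorem 1).
- An explicit factor $\kappa$ of extra actuation always restores the implication. It is optimal when three outputs share a degree above one (Theorem 3).
- For fully feedback linearizable nonlinear systems, the criterion applies near each equilibrium, apart from the borderline of non-strict invariance (Theorem 4).

We know of no earlier necessary and sufficient condition of this kind.

*Notations:* $\mathbb B$ is the closed Euclidean unit ball and $e_i$ is the $i$th unit vector. $W^{k,\infty}$ denotes functions whose derivative of order $k-1$ is locally Lipschitz. The letters $c,C$ denote positive constants that may change from line to line.

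## II. Preliminaries and Background

Consider a control-affine system with $m$ inputs, $m$ outputs and vector relative degree $\{r_1,\dots,r_m\}$, where the degrees sum to the state dimension. In the coordinates $x=(y_i^{(j)})_{0\le j<r_i}$ it has the normal form [12]

$$Dy:=\big(y_1^{(r_1)},\dots,y_m^{(r_m)}\big)=F(x)+A(x)u,\qquad u\in\mathcal U, \tag{1}$$

where the decoupling matrix $A$ is invertible and $\mathcal U$ is compact and convex. Until Section III-D we take $F$ and $A$ constant, so that (1) becomes

$$Dy\in\mathcal V:=F+A\,\mathcal U. \tag{2}$$

**Assumption 1.** The origin is interior to $\mathcal V$. A *safe set* $\mathcal C\subset\mathbb R^m$ is bounded, connected and open. A *target* is a nonempty open subset of $\mathcal C$.

A *$\mathcal V$-motion* is a curve $y$ with $y_i\in W^{r_i,\infty}$ that satisfies (2) almost everywhere. We call $Dy$ its input. A state is *at rest* if all its entries other than the outputs vanish.

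**Definition 1.** A state is *safe* if some $\mathcal V$-motion from it stays in $\mathcal C$ for all $t\ge0$. It is *safe with clearance* if some such motion stays in a compact subset of $\mathcal C$. System (2) has the *separation property* if, for every safe set, every state that is safe with clearance can be steered to every target by a $\mathcal V$-motion in $\mathcal C$.

**Problem 1.** Characterize the degrees and input sets for which (2) has the separation property.

### A. Elementary Motions

**Lemma 1.**

(a) Let $y$ be a $\mathcal V$-motion in $\mathcal C$ on $[0,T]$. If $T\ge1$, the derivatives $y_i^{(j)}$, $1\le j<r_i$, are bounded in terms of $\operatorname{diam}\mathcal C$, $\mathcal V$ and the degrees. For arbitrary $T$ the same holds with a bound that also depends on the size of the initial state.

(b) Two states in a fixed bounded set can be joined in any time $T\ge1$ by a polynomial curve with $|Dy|\le C/T$. This curve need not stay in $\mathcal C$.

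(c) Any two rest states with outputs in $\mathcal C$ are joined by a $\mathcal V$-motion in $\mathcal C$.

*Proof.* (a) On an interval of length one, $y_i$ differs by a bounded amount from its Taylor polynomial of degree $r_i-1$. The equivalence of norms on these polynomials bounds the derivatives. For $t\le1$ one may instead integrate from the initial state.

(b) The Hermite interpolant is a combination, with bounded coefficients, of terms $T^jH(t/T)$, where $j<r_i$ and $H$ is a fixed polynomial.

(c) Choose a smooth path in $\mathcal C$ that is constant near its ends, and traverse it slowly. ∎

### B. Time Scaling

Put $r=\max_i r_i$, $R=\operatorname{diag}(r_1,\dots,r_m)$ and $\lambda^R=\operatorname{diag}(\lambda^{r_1},\dots,\lambda^{r_m})$. The *top velocity* $\xi$ of a motion $y$ is $\dot y$ with the entries of degree less than $r$ replaced by zero.

Let $r\ge2$ and $s\in W^{r,\infty}$, with $\lambda=\dot s>0$. The chain rule gives, almost everywhere,

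$$D(y\circ s)=\lambda^R\,Dy(s)+s^{(r)}\xi(s)+E. \tag{3}$$

Here $E_i$ is a linear combination of the $y_i^{(j)}(s)$ with $1\le j<r_i$. Its coefficients are polynomials in $\dot s,\dots,s^{(r-1)}$, and each of their monomials contains a derivative of $s$ of order at least two. When $r=1$ only the first term of (3) is present.

If the derivatives of $y$ are bounded and $\lambda,|\dot\lambda|,\dots,|\lambda^{(r-1)}|\le1$, it follows that

$$\big|D(y\circ s)-\lambda^R Dy(s)\big|\le C\sum_{j=1}^{r-1}|\lambda^{(j)}|. \tag{4}$$

Let $h(\nu)=\max_{v\in\mathcal V}\nu\cdot v$. A vector $\nu\ne0$ *supports* $v\in\mathcal V$ if $\nu\cdot v=h(\nu)$.

**Definition 2.** Let $\kappa\ge1$ be the least number such that

$$\lambda^R\mathcal V\subseteq\kappa\mathcal V\qquad\text{for all }0<\lambda\le1. \tag{5}$$

The set $\mathcal V$ is *invariant* if $\kappa=1$. It is *strictly invariant* if $\nu\cdot Rv>0$ whenever $\nu$ supports $v$.

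If all degrees are equal, every $\mathcal V$ is strictly invariant. So is every product of intervals, for any degrees. Part (a) of the next lemma is Nagumo's invariance condition [13].

**Lemma 2.**

(a) $\mathcal V$ is invariant if and only if $\nu\cdot Rv\ge0$ whenever $\nu$ supports $v$.

(b) If $\mathcal V$ is strictly invariant, there is $c_0>0$ such that

$$\lambda^R\mathcal V+c_0(1-\lambda)\mathbb B\subseteq\mathcal V,\qquad 0\le\lambda\le1. \tag{6}$$

One $c_0$ serves for all compact convex sets sufficiently close to $\mathcal V$ in Hausdorff distance.

(c) If $\mathcal V$ is not invariant, there are $\beta>0$ and a vector $n$ with no zero entry such that

$$h(\lambda^Rn)=h(n)-\beta(\lambda-1)+o(\lambda-1)\qquad(\lambda\to1). \tag{7}$$

*Proof.* The function $f(\lambda)=h(\lambda^R\nu)$ is locally Lipschitz. Where it is differentiable, $\lambda f'(\lambda)=(\lambda^R\nu)\cdot Rv$ for any $v$ supported by $\lambda^R\nu$.

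(a) The stated inequality makes every such $f$ nondecreasing, which gives invariance. Conversely, differentiate $\nu\cdot\lambda^Rv\le\nu\cdot v$ from the left at $\lambda=1$.

(b) By compactness, $\nu\cdot Rv\ge c\,h(\nu)$ for all supporting pairs of $\mathcal V$ and of nearby sets. Thus $\lambda f'\ge cf$, and $\lambda^R\mathcal V\subseteq\lambda^c\mathcal V$ for $\lambda\le1$. This implies (6).

(c) For some $\lambda_0<1$, the set of $\nu$ with $h(\lambda_0^R\nu)>h(\nu)$ is open and nonempty. Choose $\nu$ in it with no zero entry. Then $f'(\lambda_1)<0$ at some point $\lambda_1$, and $n=\lambda_1^R\nu$ satisfies (7). ∎

## III. Separating Safety from Reachability

We first show that invariance lets a safe motion be slowed to a stop. We then show that its failure can be built into a safe set in which stopping is impossible.

### A. Sufficiency

**Theorem 1.** Under Assumption 1, a state $x_0$ can be steered within $\mathcal C$ to rest at any point of $\mathcal C$, and hence to any target, in each of the following situations.

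(a) By a $\kappa\mathcal V$-motion, if $x_0$ is safe with clearance.

(b) By a $(1+\varepsilon)\mathcal V$-motion, where $0<\varepsilon\le1/2$, if $\mathcal V$ is strictly invariant and some $\mathcal V$-motion from $x_0$ stays in $\mathcal C$ for the time $C_0\log(1/\varepsilon)$. Here $C_0$ depends only on $\mathcal V$, the degrees and $\operatorname{diam}\mathcal C$.

(c) By a $\mathcal V$-motion, if $\mathcal V$ is strictly invariant and $x_0$ is safe.

*Proof.* By Lemma 1(c), it suffices to reach one rest state. Let $y$ be the given motion.

(a) Lemma 1(b) gives a bounded $\frac12\mathcal V$-motion $z$ from $x_0$. For small $\mu>0$, the curve $(1-\mu)y+\mu z$ stays in $\mathcal C$ and has inputs in $(1-\mu/2)\mathcal V$.

Reparametrize it by $s(t)=\int_0^t\lambda$, where $\lambda$ equals one near $t=0$ and decreases smoothly to zero. The new motion starts at $x_0$ and ends at rest. By (4) and (5), its inputs lie in $\kappa\mathcal V$ if $\lambda$ varies slowly enough.

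(b) Fix smooth nondecreasing functions $\chi,\Theta:[0,\infty)\to[0,1]$ that equal one exactly on $[1,\infty)$, with $\chi=0$ and $\Theta(g)=g$ near zero. For $0<\omega\le1$, set

$$\lambda(t)=1-\Theta\big(\varepsilon\,\chi(\omega t)e^{\omega t}\big).$$

Differentiation gives, with $C$ independent of $\varepsilon$ and $\omega$,

$$|\lambda^{(j)}|\le C\omega\big(1-\lambda+\varepsilon\mathbf 1_{\{\omega t\le1\}}\big),\qquad 1\le j<r. \tag{8}$$

By Lemma 1(a), we can fix $\omega$, depending only on the stated data, so that the error in (4) lies in $c_0(1-\lambda)\mathbb B+\varepsilon\mathbf 1_{\{\omega t\le1\}}\mathcal V$. By (6), the input of $y\circ s$ lies in $(1+\varepsilon)\mathcal V$, and in $\mathcal V$ once $t>1/\omega$.

The motion stops by the time $\omega^{-1}\max\{1,\log(1/\varepsilon)\}$. Since $s(t)\le t$, it uses $y$ only up to that time.

(c) Choose $T\ge1/\omega$ large. By Lemma 1(a,b), there is a motion $z$ from $x_0$ that has inputs in $\frac12\mathcal V$ on $[0,T]$ and equals $y$ afterwards. Since $y([0,T])$ is compact, $(1-\mu)y+\mu z$ stays in $\mathcal C$ for small $\mu$. Its inputs lie in $(1-\mu/2)\mathcal V$ on $[0,T]$.

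Apply the construction of (b) to this motion with $\varepsilon\ll\mu$. On $[0,1/\omega]$ the error in (4) is $O(\varepsilon)$, and the margin $\mu/2$ absorbs it. Afterwards the input lies in $\mathcal V$. ∎

### B. Traps

**Definition 3.** A *trap* consists of a safe set $\mathcal C$, a target, a number $\theta>1$ and a periodic $\theta^{-1}\mathcal V$-motion in $\mathcal C$, with the following property. One state of this motion has a neighborhood from which no $\theta\mathcal V$-motion reaches the target while staying in $\mathcal C$.

**Theorem 2.** Under Assumption 1, suppose that at least two degrees exceed one and that $\mathcal V$ is not invariant. Then (2) has a trap whose safe set is a finite union of open boxes.

The safe set will be a thin neighborhood of a closed track, with a side branch that leads to the target. Fine corrugations of the track prevent a system moving at the nominal speed from changing that speed. A small initial deviation could still grow from lap to lap. We therefore use (7) to build a *gate* that admits the nominal speed and no nearby speed.

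*Proof.* Take $n$ and $\beta$ from Lemma 2(c). The degrees are not all equal, since $\mathcal V$ is not invariant. We select two channels $a,b$ according to three cases.

- **Case 1.** Only one channel $b$ has degree $r$. Let $a$ have the largest degree among the others. Put $q=r_a$, so that $2\le q<r$.
- **Case 2.** Two channels $a,b$ have degree $r\ge3$. Put $q=r-1$.
- **Case 3.** Two channels $a,b$ have degree $r=2$.

Let $\pi$ be the projection onto the $(a,b)$-plane. The projection of every motion is continuously differentiable. In Cases 2 and 3, fix a vector $e\ne0$ in this plane with $n\cdot e=0$.

For a motion $\gamma$, put $w=\dot\gamma_a$ in Case 1 and $w=\dot\gamma_a\ddot\gamma_b-\dot\gamma_b\ddot\gamma_a$ in Case 2. With $\xi$ the top velocity of $\gamma$, we call a time interval

- *geared* if $w$ is bounded away from zero on it (Cases 1 and 2);
- *braking* if $D\gamma(t)$ is supported by a unit vector $\nu(t)$ with $\nu(t)\cdot\xi(t)\le-c<0$ throughout;
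- *straight* if $\xi$ is a nonzero multiple of $e$ and the term $E$ in (3) vanishes for every $s$ (Cases 2 and 3).

**Step 1: the gate.** In Case 2, let $\gamma(t)=te$ on $[0,\tau]$, with $\tau=1$. This interval is straight.

In Case 1, choose $v^*\in\mathcal V$ supported by $n$. On $[0,\tau]$ let $\gamma$ be a polynomial motion with $D\gamma=v^*$. Its initial state has $\dot\gamma_a(0)=1$, and all its other entries vanish except $\gamma_b^{(r-j+1)}(0)$ for $2\le j\le q$. Define

$$c_j=\sum_{i:\,r_i\ge j}n_i\binom{r_i}{j}\gamma_i^{(r_i-j+1)}(0).$$

Since $n_b\ne0$, the free entries can be chosen so that

$$c_q=0,\qquad c_j=-\beta\,\tau^{j-1}/j!\quad(2\le j<q). \tag{9}$$

Because $n_a\ne0$, the condition $c_q=0$ forces $\dot\gamma_b\not\equiv0$. The component $\gamma_a(t)=t+v_a^*t^q/q!$ does not depend on $\tau$. We take $\tau\le1$ so small that $\dot\gamma_a\in[\frac12,2]$ on $[0,\tau]$, which makes this interval geared. Step 5 imposes one more upper bound on $\tau$, depending only on $\gamma_a$ and $\mathcal V$.

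**Step 2: the track.** We construct a $\mathcal V$-motion $\gamma$ of period $P>4\tau$ with these properties:

1. $\pi\dot\gamma$ never vanishes, and distinct branches of $\pi\gamma$ meet only transversally.
2. Every time is the left endpoint of a geared, braking or straight interval.
3. $\xi$ has finitely many zeros in a period.
4. On some interval, $D\gamma$ stays in a compact subset of $\operatorname{int}\mathcal V$.

*Cases 1 and 2.* Use Lemma 1(b) to close the gate by a polynomial arc on $[\tau,P]$ with interior inputs. In Case 2, all channels other than $a,b$ remain zero.

Add $(t-\tau)^r(P-t)^rQ(t)$ to channels $a,b$, where $Q$ is a pair of small cubic polynomials. The planar positions and velocities at any two distinct interior times can then be varied independently. A zero of $\pi\dot\gamma$ imposes two conditions on one time. A tangency of the arc with itself or with the gate imposes three conditions on two times. By Sard's theorem, a generic $Q$ avoids both, and it also gives $w\not\equiv0$ and $\dot\gamma_b\not\equiv0$. The gate itself has no self-intersection.

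Property 2 can now fail only at the finitely many zeros $t_0\in[\tau,P)$ of $w$. At such a time $\xi_0:=\xi(t_0)\ne0$. On a short interval $[t_0,t_0+\ell]$, replace $\gamma$ by $\gamma-\alpha(t)\xi_0$, where the scalar function $\alpha$ starts from the zero state and is defined as follows.

- On $[t_0,t_0+\varepsilon]$, choose $\alpha^{(r)}>0$ so that the new input lies on $\partial\mathcal V$.
- On $[t_0+\varepsilon,t_0+\ell]$, let $\alpha$ be the Hermite polynomial that returns to the zero state.

For fixed $\ell$, the state changes by $O(\varepsilon)$, and so does the input on the second piece. For small $\varepsilon$ the motion thus remains admissible and keeps Properties 1, 3 and 4. The old input was interior, so every unit vector supporting the new input on the first piece satisfies $\nu\cdot\xi_0\le-c$. That piece is therefore braking.

No zero of $w$ appears in $(t_0,t_0+\ell]$. In Case 1, $w$ is unchanged. In Case 2, let $X$ and $Z$ be the planar coordinates along and across $\xi_0$, so that $w=\pm(\dot X\ddot Z-\ddot X\dot Z)$. The function $\dot Z$ is unchanged, and it is a nonzero polynomial vanishing at $t_0$. For small $\ell$ we thus have $\ddot Z\ne0$ and $|\dot Z|\le2(t-t_0)|\ddot Z|$ on $(t_0,t_0+\ell]$. Since $\dot X\ge c$ and $|\ddot X|\le C$, we get $w\ne0$ there.

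*Case 3.* Keep all other channels zero. Suppose that $\rho_0\mathbb B\subseteq\mathcal V\subseteq\rho_1\mathbb B$. Choose an angle $\vartheta\le30^\circ$ that divides $180^\circ$ and satisfies $\rho_1\sin2\vartheta\le\rho_0/2$.

Apply the constant planar input $v\in\partial\mathcal V$ that makes the angle $\vartheta$ with $-\xi$ and turns $\xi$ counterclockwise. Hold it until $\xi$ has turned by $\vartheta$. Meanwhile $\xi\ne0$, the component of $v$ across $\xi$ has length at most $\rho_0/2$, and its component along $\xi$ is negative. A unit vector supporting $v$ has $\nu\cdot v\ge\rho_0$, so this interval is braking. Repeating the maneuver gives a half-turn.

Take one half-turn starting in the direction $e$ and one starting in the direction $-e$. Their lateral displacements have opposite signs and scale with the squares of the entry speeds, so they can be made to cancel. Join the half-turns by two runs parallel to $e$. On these runs adjust the speed with interior inputs, and choose their lengths to close the curve.

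The result is a closed convex curve. The runs are straight, because $E=0$ when $r=2$. As the gate we take a short interval $[0,\tau]$ inside one run.

In all cases, write $x^*(t)$ for the state of $\gamma$. Attach at $\gamma(0)$ a short segment $S$ parallel to the $(a,b)$-plane, so that $\pi S$ meets $\pi\gamma$ only at its base and transversally. The target will surround the tip of $S$.

**Step 3: corrugations.** For each integer $k$, choose finitely many pairs (time, input), with distinct times, that are $1/k$-dense in $(0,P)\times\mathcal V$. On a very short interval at each chosen time, replace $D\gamma$ by the chosen input. Cancel the resulting error in the final state on an untouched interval with interior inputs, which exists by Property 4.

If the intervals are short enough, we obtain a $P$-periodic $\mathcal V$-motion $\gamma_k$ with $\gamma_k(0)=\gamma(0)$ whose state is within $1/k$ of $x^*$. Put $K_k=\gamma_k(\mathbb R)\cup S$.

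Call $y$ a *limit motion* on $[0,T]$, $T\le2P$, if along a subsequence its state is the uniform limit of the states of $\mathcal V$-motions $y_k$ that stay in $K_k$ on $[0,T_k]$, with $T_k\to T$. To compare different durations, we continue all motions with zero input. By the Arzelà–Ascoli theorem and convexity, limit motions are $\mathcal V$-motions. Those starting in a compact set form a compact family.

There is $\varepsilon_0>0$ with the following property. If the state of a limit motion is within $\varepsilon_0$ of $x^*(t_0+t)$ on an interval, then on that interval

$$y_k=\gamma_k\circ s_k\quad\text{for large }k,\qquad y=\gamma\circ s,$$

where $s_k$ and $s$ are $C^1$-close to $t_0+t$. Indeed, by Property 1 the velocity $\pi\dot y_k$ is transverse to every other nearby branch of $\pi K_k$, including $\pi S$. So $y_k$ meets those branches only at isolated times. It lies on its own branch at all other times, and by continuity at those times too.

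On such an interval write $\lambda=\dot s$, and let $E$ be the term in (3) for $\gamma\circ s$. We claim that, whenever $\xi(s)\ne0$,

$$h(\lambda^R\nu)+\nu\cdot E\le h(\nu)\qquad\text{for all }\nu\perp\xi(s). \tag{10}$$

Near such a time $t$, we recover $s_k$ by inverting a component of $\gamma_k$ of degree $r$. Hence $s_k$ is bounded in $W^{r,\infty}$ and converges to $s$ in $C^{r-1}$. The corresponding terms $E_k$ converge uniformly to $E$.

Given $v\in\mathcal V$, the corrugations provide times $t_k\to t$ at which (3) holds, $Dy_k\in\mathcal V$, $s_k^{(r)}$ is bounded, and $D\gamma_k(s_k)\to v$. In the limit,

$$\lambda^Rv+E\in\mathcal V+\mathbb R\,\xi(s).$$

Taking the inner product with $\nu$ and maximizing over $v$ proves (10).

Suppose now that $\nu\perp\xi(s)$ involves only channels of one degree $d$. Applying (10) to $\pm\nu$ gives

$$\pm\,\nu\cdot E\le(1-\lambda^d)\,h(\pm\nu). \tag{11}$$

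Take $\nu=e_i$ with $r_i<r$ and add the two inequalities. With Property 3 and continuity, this yields the speed limit

$$\phi:=\lambda-1\le0. \tag{12}$$

In Cases 1 and 2, put $\Phi=(\phi,\dot\phi,\dots,\phi^{(q-2)})$.

- In Case 1, the choice $\nu=e_a$ gives $\nu\cdot E=w(s)\,\phi^{(q-1)}+O(|\Phi|)$.
- In Case 2, the choice $\nu=\dot\gamma_a(s)e_b-\dot\gamma_b(s)e_a$ gives $\nu\cdot E=r\lambda\,w(s)\,\phi^{(q-1)}+O(|\Phi|)$.

So while $s$ lies in a geared interval and $|\Phi|\le1$, inequality (11) implies

$$|\phi^{(q-1)}|\le C|\Phi|\quad\text{almost everywhere}. \tag{13}$$

In Case 1, $\Phi$ is Lipschitz even across the zeros of $\xi$, because $s=\gamma_a^{-1}\circ y_a\in W^{q,\infty}$. The constant in (13) then depends only on $\gamma_a$ and $\mathcal V$.

**Step 4: a limit motion starting at $x^*(t_0)$ equals $\gamma(t_0+\cdot)$.** The set of times at which the two states agree is closed, so it suffices to prove agreement for a short time. We use Property 2.

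On a geared interval, $\Phi(0)=0$. By (13) and Gronwall's inequality, $\phi\equiv0$.

On a straight interval, (10) with $\nu=n$ gives $h(\lambda^Rn)\le h(n)$. By (7), this excludes every $\lambda$ slightly less than one. With (12), we conclude that

$$\lambda=1\ \text{ on a straight interval whenever $\lambda$ is close to one.} \tag{14}$$

On a braking interval, $\phi,\dots,\phi^{(r-2)}$ vanish initially. Take the inner product of (3) with $\nu(s)$, and use $\nu\cdot Dy\le h(\nu)=\nu\cdot D\gamma(s)$. This gives

$$\phi^{(r-1)}\ge-C\sum_{j=0}^{r-2}|\phi^{(j)}|.$$

Let $I_+(t)$ and $I_-(t)$ be the integrals over $[0,t]$ of the positive and negative parts of $\phi^{(r-1)}$. The inequality implies $I_-\le Ct(I_++I_-)$, so $I_-\le I_+$ for small $t$. Hence $\phi^{(r-2)}=I_+-I_-\ge0$, and integration gives $\phi\ge0$. By (12), $\phi\equiv0$.

**Step 5: the gate admits no small deviation.** Consider a limit motion that passes through the gate with its state sufficiently close to that of $\gamma$. We show that $\lambda\equiv1$ on the gate. In Cases 2 and 3 this is (14).

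In Case 1, shift time so that $s(0)=0$, and put $\lambda_0=\dot s(0)$. For $t>0$ write

$$s(t)=p(t)+\zeta(t)\,t^q/q!,$$

where $p$ is the Taylor polynomial of degree $q-1$ and $\zeta$ is bounded. Let $\bar v=D(\gamma\circ p)(0^+)$.

Let $z_i(t)$ be $r_i!\,t^{-r_i}$ times the difference between $y_i(t)$ and its Taylor polynomial of degree $r_i-1$ at zero. With $v=Dy$, Taylor's formula gives

$$z_i(t)=\int_0^1v_i(\sigma t)\,r_i(1-\sigma)^{r_i-1}\,d\sigma. \tag{15}$$

If $r_i\ge q$, then $\dot\gamma_i$ vanishes at zero to order at least $r_i-q$. The mean value theorem, applied to $\gamma_i(s)-\gamma_i(p)$, therefore gives

$$z_i(t)=\bar v_i+\binom{r_i}{q}\gamma_i^{(r_i-q+1)}(0)\,\lambda_0^{\,r_i-q}\,\zeta(t)+O(t).$$

If $r_i<q$, the same holds without the middle term. Put $\nu=\lambda_0^{-R}n$. Since $c_q=0$, the terms in $\zeta$ cancel, and

$$\nu\cdot z(t)=\nu\cdot\bar v+O(t). \tag{16}$$

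The weights in (15) differ between channels, so $z(t)$ need not lie in $\mathcal V$. Averaging over scales removes the difference. For a fixed small $t_1>0$, let

$$\langle f\rangle_L=\frac1L\int_{t_1e^{-L}}^{t_1}f(t)\,\frac{dt}{t}.$$

For each $\sigma\in(0,1]$, boundedness of $v$ gives $\langle v(\sigma\,\cdot)\rangle_L-\langle v\rangle_L\to0$ as $L\to\infty$. By (15) and dominated convergence, $\langle z\rangle_L-\langle v\rangle_L\to0$. Since $\langle v\rangle_L\in\mathcal V$, equation (16) yields

$$\nu\cdot\bar v\le h(\nu). \tag{17}$$

We expand both sides at $\Phi(0)=0$. The chain rule and (7) give

$$\nu\cdot\bar v=h(n)+\sum_{j=2}^{q-1}c_j\,\phi^{(j-1)}(0)+O(|\Phi(0)|^2),\qquad h(\nu)=h(n)+\beta\phi(0)+o(|\Phi(0)|).$$

Let $\phi_0$ be the Taylor polynomial of $\phi$ of degree $q-2$, and put $N=\sum_{j=0}^{q-2}\tau^j|\phi^{(j)}(0)|$. With the values (9), inequality (17) becomes

$$\frac1\tau\int_0^\tau\phi_0\,dt\ge-o(N)\qquad(N\to0,\ \tau\text{ fixed}). \tag{18}$$

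By (12), $s(t)\le\tau$ on $[0,\tau]$, so (13) applies there. With Gronwall's inequality it gives

$$|\phi-\phi_0|\le C\tau^{q-1}|\Phi(0)|\le C\tau N,$$

where $C$ does not depend on $\tau$. By (12) again, $\phi_0\le C\tau N$. Combining this with (18) and the equivalence of norms on polynomials, we obtain

$$cN\le\frac1\tau\int_0^\tau|\phi_0|\,dt\le2C\tau N+o(N),$$

where $c$ depends only on $q$. We require $2C\tau<c/2$ in Step 1. Then $N=0$ whenever $N$ is sufficiently small, and (13) gives $\phi\equiv0$ on the gate.

**Step 6: the safe set.** Put $x_\circ=x^*(-P/2)$. Choose $\varepsilon_1<\varepsilon_0$ small enough for Step 5, and less than a third of the distance from the tip of $S$ to $\gamma(\mathbb R)$.

By Step 4 and compactness, there is $\varepsilon>0$ such that every limit motion on $[0,T]$ with $|x(0)-x_\circ|\le\varepsilon$ satisfies

$$|x(t)-x^*(t-P/2)|<\varepsilon_1\quad\text{on }[0,T]. \tag{19}$$

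If $T=2P$, the motion passes the gate. By Steps 5 and 4 it then follows $\gamma$ exactly, and it returns to $x_\circ$. In particular,

$$T=2P\ \Longrightarrow\ |x(t)-x_\circ|<\varepsilon\ \text{ for some }t\in[P/2,2P]. \tag{20}$$

A violation of (19) or (20) persists under uniform limits. So for some $k$, both hold for all $\mathcal V$-motions in $K_k$ that start within $\varepsilon$ of $x_\circ$. Fix this $k$. By the same compactness argument, for some $\eta>0$ they hold for all $(1+\eta)\mathcal V$-motions from these states that stay in the $\eta$-neighborhood of $K_k$.

Apply (19) and (20) repeatedly. Every such motion, of any duration, stays within $\varepsilon_1$ of $\gamma(\mathbb R)$ as long as it stays in that neighborhood.

Let $\mathcal C$ be a finite union of small open boxes that covers $K_k$, each box meeting $K_k$ and lying in the neighborhood. Then $\mathcal C$ is connected and contains the periodic motion $\gamma_k$. A small ball about the tip of $S$ cannot be reached from the $\varepsilon$-ball about $x_\circ$. Taking $k>1/\varepsilon$, this ball is a neighborhood of a state of $\gamma_k$.

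Finally, divide all outputs by $\theta=\sqrt{1+\eta}$. The result is a trap. ∎

The states of the periodic motion in a trap are safe with clearance. Theorems 1(a) and 2 therefore answer Problem 1 as follows.

**Corollary 1.** Under Assumption 1, if at least two degrees exceed one, then (2) has the separation property if and only if $\lambda^R\mathcal V\subseteq\mathcal V$ for all $0<\lambda\le1$.

**Remark 1.** The condition on the degrees cannot simply be dropped. For degrees $\{1,\dots,1,2\}$ the state contains one velocity, which comes arbitrarily close to zero along any bounded motion. The system can then stop within its clearance, so the separation property holds for every $\mathcal V$. For $\{1,\dots,1,r\}$ with $r\ge3$, invariance is sufficient by Theorem 1, and we do not know whether it is necessary.

### C. The Exact Actuation Needed to Stop

Theorem 1(a) removes every trap once the input set is enlarged by the factor $\kappa$. This factor is optimal in a class that includes systems with three position outputs of equal degree above one.

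**Theorem 3.** Under Assumption 1, suppose that three channels share a degree $q\ge2$, and let $1\le\kappa'<\kappa$. Then there are a safe set, a target and a state that is safe with clearance from which no $\kappa'\mathcal V$-motion reaches the target safely.

*Proof.* Choose $n$, $\lambda_0\in(0,1)$ and $v^*\in\operatorname{int}\mathcal V$ with

$$n\cdot\lambda_0^Rv^*>\kappa'h(n). \tag{21}$$

Let $f$ be smooth and $2\pi$-periodic, with mean zero, $f(0)=1$ and $f(t)v^*\in\operatorname{int}\mathcal V$. Repeated integration gives a periodic curve $p$ with $Dp=fv^*$.

Let $J$ be the set of the three channels. Their span contains a plane $\Pi$ orthogonal to $n$. Let $\gamma$ traverse a circle about the origin in $\Pi$ at unit angular speed. If the radius is small, then

$$\gamma_k(t)=\gamma(t)+k^{-R}p(kt)$$

is a periodic $\mathcal V$-motion for every integer $k\ge1$.

Attach at $\gamma_k(0)$ a unit segment parallel to $\Pi$ that points radially outward. Let $\mathcal C_k$ be the $k^{-r-1}$-neighborhood of the curve and the segment. Place the target at the tip of the segment.

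Consider a $\kappa'\mathcal V$-motion $y$ in $\mathcal C_k$ from the initial state of $\gamma_k$. Let $\vartheta$ be the polar angle of its orthogonal projection onto $\Pi$, measured from $\gamma(0)$. By Lemma 1(a), $\dot y$ and $\ddot\vartheta$ are bounded uniformly for large $k$. Also $\dot\vartheta(0)\to1$.

As long as $\dot\vartheta\ge\lambda_0$, each visit to the neighborhood of the segment lasts $O(k^{-r-1})$. The motion therefore stays within $O(k^{-r-1})$ of the curve and misses the target. Since $q\ge2$ and $n\perp\Pi$, it also satisfies

$$k^{r_i}y_i=p_i(k\vartheta)+O(1/k)\quad(i\notin J),\qquad k^q\sum_{i\in J}n_iy_i=\sum_{i\in J}n_ip_i(k\vartheta)+O(1/k). \tag{22}$$

Suppose that for infinitely many $k$, some such motion has a first time $t_k$ with $\dot\vartheta(t_k)=\lambda_0$. Then $t_k\ge c$. Along a subsequence,

$$k\vartheta(t_k+\sigma/k)\to\varphi+\lambda_0\sigma\pmod{2\pi}$$

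for some $\varphi$, locally uniformly in $\sigma\le0$. Differentiating (22) with respect to $\sigma$ in the sense of distributions gives

$$n\cdot Dy(t_k+\sigma/k)\ \longrightarrow\ f(\varphi+\lambda_0\sigma)\;n\cdot\lambda_0^Rv^*.$$

The left side is at most $\kappa'h(n)$. By (21), the right side exceeds this value on an interval, which is a contradiction. So for large $k$ we always have $\dot\vartheta>\lambda_0$, and the target is never reached. ∎

### D. Nonlinear Systems

Return to (1), with $F$ and $A$ locally Lipschitz, and put $\mathcal V(x)=F(x)+A(x)\mathcal U$. Let $x_e$ be a rest state with output $y_e$ such that $0\in\operatorname{int}\mathcal V(x_e)$. Let $\mathcal X_0$ be a compact neighborhood of $x_e$ on which (1) holds.

**Theorem 4.**

(a) Suppose that at least two degrees exceed one and that $\mathcal V(x_e)$ is not invariant. Then every neighborhood of $y_e$ contains a safe set, a target and a periodic output of (1) with inputs in a compact subset of $\operatorname{int}\mathcal U$. From a neighborhood of one state of this periodic solution, the target cannot be reached safely.

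(b) Suppose that $\mathcal V(x_e)$ is strictly invariant. Then $y_e$ has a neighborhood $O$ with the following property. For every safe set $\mathcal C\subseteq O$, each state that can be kept forever in $\mathcal X_0$ with output in $\mathcal C$ can be steered safely to every target.

*Proof.* Rescale by $\hat y(t)=\varrho^{-R}\big(y(\varrho t)-y_e\big)$. This preserves the values of $Dy$. On bounded sets of rescaled states, the input sets converge uniformly to $\mathcal V(x_e)$ as $\varrho\to0$. They are Lipschitz in the rescaled state, with constant $O(\varrho)$.

(a) Take a trap for $\mathcal V(x_e)$, with a bounded neighborhood of initial states. By Lemma 1(a), the states of all $\theta\mathcal V(x_e)$-motions from this neighborhood remain in one ball while their outputs remain safe.

For small $\varrho$, on the ball of twice the radius, the rescaled input sets lie between $\theta^{-1/2}\mathcal V(x_e)$ and $\theta\mathcal V(x_e)$. So the periodic motion solves (1) with an input margin. Every safe solution from the neighborhood stays in the smaller ball and is a $\theta\mathcal V(x_e)$-motion. It therefore misses the target.

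(b) Take $O=y_e+\varrho^R\mathbb B$. Since $\mathcal V(x)$ is bounded on $\mathcal X_0$, Lemma 1(a) bounds the rescaled states independently of $\varrho$. We repeat the proof of Theorem 1(c), choosing $z$ with inputs in $\frac14\mathcal V(x_e)$ on $[0,T]$.

On $[0,T]$, the convex combination gains an input margin $c\mu$. It moves the state by $O(\mu)$, and so moves the input set by $O(\varrho\mu)$. A margin remains if $\varrho$ is small, and it absorbs all errors on $[0,1/\omega]$ when $\varepsilon\ll\mu$.

For $t>1/\omega$, Lemma 2(b) gives the margin $c_0(1-\lambda)$, uniformly in the state. By (8), slowing down moves the state by $O(1-\lambda)$. The error in (4) and the change of the input set thus total $O\big((\omega+\varrho)(1-\lambda)\big)$. This is below the margin for small $\omega$ and $\varrho$. From rest, any path in $\mathcal C$ can again be followed slowly. ∎

## IV. Examples

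Let $F=0$ and let $A$ be constant. Put $M=A^{-1}RA$. By Lemma 2(a), $\mathcal V=A\,\mathcal U$ is invariant exactly when $\nu\cdot Mu\ge0$ for every boundary point $u$ of $\mathcal U$ and every outer normal $\nu$ there. The criterion can therefore be read from the decoupling matrix.

**Example 1 (Euclidean bound).** For $|u|\le1$ the condition is $M+M^\top\succeq0$, or equivalently

$$RAA^\top+AA^\top R\succeq0.$$

Take two outputs with $r_1,r_2\ge2$, and let $\varphi$ be the angle between the rows of $A$. By Corollary 1, the separation property holds if and only if

$$\sin\varphi\ge\frac{|r_1-r_2|}{r_1+r_2}.$$

For degrees $\{2,4\}$, traps exist exactly when $\sin\varphi<1/3$, although $A$ is invertible.

**Example 2 (actuator saturation).** For $|u_j|\le1$ the condition is $M_{ii}\ge\sum_{j\ne i}|M_{ij}|$ for all $i$. Consider

$$\ddot y_1=u_1,\qquad y_2^{(3)}=\alpha u_1+u_2,\qquad M=\begin{bmatrix}2&0\\ \alpha&3\end{bmatrix}.$$

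The separation property holds if and only if $|\alpha|\le3$.

The gate mechanism is visible for $\alpha=12$ on the path $y_2=2y_1^2+y_1^3/3$. A smooth motion that passes the origin with $\dot y_1=\sigma>0$ must satisfy $2\sigma^3=12(1-\sigma)u_1+u_2$. This is solvable within the bounds for small $\sigma$ and for $\sigma=3/2$, but not for $\sigma=1$.

**Example 3 (the actuation needed to stop).** Consider

$$\ddot y_j=u_j\quad(j=1,2,3),\qquad \dot y_4=\alpha u_1+u_4,$$

with $|u_j|\le1$ and $\alpha\ge1$. The number $\kappa$ is the largest row-sum norm of $A^{-1}\lambda^RA$ over $0<\lambda\le1$, so

$$\kappa=\max_{0<\lambda\le1}\big(\lambda+\alpha\lambda(1-\lambda)\big)=\frac{(1+\alpha)^2}{4\alpha}.$$

By Theorems 1 and 3, this is the least actuator bound that guarantees reach-avoid, in all safe sets, from every state that is safe with clearance under the bound one. It grows without limit as the coupling $\alpha$ increases.

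## V. Conclusion

For input-constrained integrator chains with at least two relative degrees above one, safety with clearance implies reach-avoid in every safe set exactly when the input set is invariant under the scaling defined by those degrees. When it is, reachability from such states is decided by connectivity in the output space, as for the single integrator. When it is not, there are robustly safe motions from which no controller reaches the target. The same obstruction occurs in fully feedback linearizable nonlinear systems at arbitrarily small scales.

Three questions remain open: the necessity of invariance for the degrees $\{1,\dots,1,r\}$ with $r\ge3$, the optimal actuation factor outside the class of Theorem 3, and the effect of internal dynamics.
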